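# Sharp Generalization Bounds for Node and Link Prediction beyond Bounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Covering-number bounds for message-passing graph neural networks (MPNNs) with sum aggregation are independent of the graph size as long as the maximum degree is bounded. We determine how far this assumption can be relaxed, and at what cost. A bound on the average degree gives no guarantee. A bound $\kappa$ on the $p$th moment of the degree suffices for every $p>1$. The sample complexity of node prediction to accuracy $\varepsilon$ with $L$ Lipschitz layers is then $\exp(\Theta(x^{\beta/p}\log x))$, where $x=\kappa/\varepsilon$. Here $\beta=L-1$ up to depth $p+1$, and each further layer multiplies $\beta$ by $p/(p-1)$. We also find the exact exponents for planar graphs and for the link predictors NCN, C-MPNN, and SEAL. All results hold both inductively and transductively, and the lower bounds apply to every learning algorithm.

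## 1 Introduction

Node and link prediction are often carried out on citation, social, and biological networks, where most nodes have few neighbors and a few hubs have very many (Barabási and Albert, 1999). The standard models are MPNNs (Gilmer et al., 2017) and link predictors built on them, such as SEAL (Zhang and Chen, 2018), conditional MPNNs (C-MPNNs; Huang et al., 2023), and neural common neighbors (NCN; Wang et al., 2024).

Vasileiou, Stoll, and Morris (2025) bound the generalization error of all these models through the covering number of a distance between unrolling trees. Their bounds depend neither on the width of the network nor on the size of the graph. They do depend on the maximum degree $q$: for node prediction, the logarithm of their sample bound is $O(q^L\log(1/\varepsilon))$. As they point out, the bound can be arbitrarily large without a degree restriction. This leaves open whether rare hubs really obstruct generalization, or whether an average can replace the maximum. Appendix A discusses related work.

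**Present work** We answer this question with matching upper and lower bounds.

1. We prove sharp inequalities for the size of unrolling trees in terms of a single degree moment (Theorem 1).
2. We determine the logarithm of the sample complexity of node prediction up to a constant factor, on general graphs and on graphs of bounded arboricity (Theorem 3).
3. We do the same for four link predictors. The exponent grows geometrically with depth for three of them and is constant for radius-one SEAL (Theorem 4).
4. We show that the $p$th power mean of the degrees can replace the maximum at no cost exactly when $p\ge L-1$, and that the average degree never can (Corollary 5).

*Size-independent generalization thus survives unbounded degrees, but its cost changes abruptly once the depth exceeds the order of the controlled moment by more than one.*

## 2 Background

Throughout, $p>1$, $L\ge2$, $d\ge1$, and $\lambda>0$ are fixed, and $r=p/(p-1)$. Constants depend only on $p,L,d,\lambda$ unless stated otherwise. Graphs are finite, simple, and undirected, with nonzero node features $a(v)\in(-1,1)^d$.

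### 2.1 Message-passing neural networks

We use the networks of Vasileiou et al. (2025). Set $h^{(0)}=a$ and, for $t\in[L]$,
$$h^{(t)}(v)=\varphi_t\Big(W_t^{(1)}h^{(t-1)}(v)+W_t^{(2)}\sum_{u\in N(v)}h^{(t-1)}(u)\Big).$$
All hidden dimensions are arbitrary. The matrices have spectral norm at most $1$, and each $\varphi_t$ is $\lambda$-Lipschitz in the Euclidean norm. Any other bound on the matrices can be absorbed into $\lambda$.

A $\lambda$-Lipschitz readout with values in $[-1,1]$ maps a *pooled vector* to a logit. We write $\mathcal H$ for the resulting class and $h=h^{(L)}$. For a node $v$, the pooled vector is $h(v)$.

**MPNNs for link prediction** For a pair $(u,v)$, we consider four pooled vectors. The last three follow the formalization of Vasileiou et al. (2025), with node features included and neighborhoods of radius one.

- *Endpoint:* $(h(u),h(v))$.
- *NCN:* $\big(h(u)\odot h(v),\ \sum_{z\in N(u)\cap N(v)}h(z)\big)$, where the entries of $\varphi_L$ lie in $[-1,1]$.
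- *C-MPNN:* $\sum_{z\in N(v)}h(z)$, where an extra feature coordinate indicates the node $u$.
- *SEAL:* the network is run on the subgraph induced by $\{u,v\}\cup N(u)\cup N(v)$, with distance labels appended to the features, and all embeddings are summed.

### 2.2 Inductive and transductive learning

An *instance* consists of a graph $G$, a nonempty set $P$ of *targets*, and labels $y\colon P\to\{\pm1\}$.

For node prediction, $P=V(G)$ and we put $\delta(v)=\deg(v)$. For link prediction, $P$ is a set of ordered pairs of distinct non-adjacent nodes, such as held-out edges and negative samples. In that case, $\delta(v)$ is $\deg(v)$ plus the number of targets containing $v$. The *moment* of an instance is
$$M_p=\frac1{|P|}\sum_{v\in V(G)}\delta(v)^p.$$
We use the cross-entropy loss $\ell(t,y)=\log(1+e^{-yt})$ and write $\widehat R(f)$ for the average training loss of $f$.

**Inductive setting** Instances follow a distribution with $\mathbb E M_p\le\kappa$. Let $\mu$ be the law of a uniformly random labeled target of a random instance, together with its graph. Let $R(f)$ be the expected loss under $\mu$.

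The sample $\mathcal S$ consists of points of law $\mu$. It has a fixed partition into mutually independent groups of at most $D$ points, one per training graph. Dependence within a group is arbitrary. The *size* of the problem is $n=|\mathcal S|/D$.

**Transductive setting** The targets of one instance with $M_p\le\kappa$ are split uniformly at random into $m$ training and $m'$ test targets. Here $R(f)$ is the average test loss, and the size is $n=\min\{m,m'\}$.

## 3 Unrolling trees under a moment condition

Let $w_k(v)$ be the number of walks of length $k$ starting at $v$. These walks form level $k$ of the unrolling tree of $v$. Define $\beta_1=\alpha_1=1$ and
$$\beta_{k+1}=\max\{\beta_k+1,\ r\beta_k\},\qquad \alpha_{k+1}=\max\{1+\alpha_k/r,\ r\alpha_k\}.$$
Since $\beta_k+1\ge r\beta_k$ exactly when $\beta_k\le p-1$,
$$\beta_k=b\,r^{k-b},\qquad b=\min\{k,\lfloor p\rfloor\}.$$
A graph has *arboricity* at most $\tau$ if its edges can be covered by $\tau$ forests. Planar graphs have arboricity at most $3$.

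**Theorem 1 (Walk inequalities).** *Let $k\ge1$.*

*(a) Every graph satisfies $\sum_v w_k(v)^{p/\beta_k}\le\sum_v\deg(v)^p$.*

*(b) Every graph of arboricity at most $\tau$ satisfies $\sum_v w_k(v)^{p/\alpha_k}\le C_{p,k,\tau}\sum_v\deg(v)^p$.*

*(c) Neither exponent can be increased, even at the cost of a constant factor. For (b), this holds already on trees.*

The two terms in the recursion for $\beta_k$ describe two ways to use a step. A node of degree about $s$ can *branch* into $s$ similar nodes. Alternatively, it can *climb* to a hub of degree $s^r$ that it shares with about $s^r$ other nodes. The hub adds only $s^{rp}/s^r=s^p$ per node to the sum of $p$th powers.

## 4 Sharp generalization bounds

**Definition 2.** An architecture has *log-sample complexity* $\Theta(\Phi)$ if there are constants $c,C,\varepsilon_0>0$ such that the following hold in both settings, for all $\kappa\ge4$ and $0<\varepsilon\le\varepsilon_0$.

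1. Every problem of size $n\ge e^{C\Phi}$ satisfies $\mathbb E\sup_{f\in\mathcal H}|R(f)-\widehat R(f)|\le\varepsilon$.
2. For every positive integer $n\le e^{c\Phi}$ and every learning algorithm, there are a problem of size $n$ and an $f^*\in\mathcal H$ such that the output $\hat f$ satisfies $\mathbb E[R(\hat f)-R(f^*)]\ge\varepsilon$.

The algorithm in part 2 may be randomized and need not output an MPNN. Part 2 also bounds the generalization error from below. Indeed, $\mathbb E\widehat R(f^*)=\mathbb ER(f^*)$, so an algorithm that minimizes $\widehat R$ over $\mathcal H$ to within $\varepsilon/2$ has $\mathbb E[R(\hat f)-\widehat R(\hat f)]\ge\varepsilon/2$.

**Node classification** Write $x=\kappa/\varepsilon$.

**Theorem 3 (Node prediction).** *(a) The log-sample complexity of node prediction is*
$$\Theta\big(x^{\beta_{L-1}/p}\log x\big).$$
*(b) On any graph class that contains all forests and has arboricity at most $\tau$, it is*
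$$\Theta\big(x^{\alpha_{L-1}/p}\log x\big),$$
*with constants that also depend on $\tau$ and $\kappa$.*

For fixed $\kappa$, the worst-case generalization error in (a) is therefore of order $(\log\log n/\log n)^{p/\beta_{L-1}}$.

If $p\le2$, then $\alpha_k=\beta_k=r^{k-1}$, so forests are as hard as arbitrary graphs. If $p>2$, then $\alpha_k<\beta_k$ for all $k\ge2$, so planarity strictly improves the exponent from three layers on.

**Link classification** Here the exponent depends on the pooling.

**Theorem 4 (Link prediction).** *The log-sample complexities of the four link predictors are as follows.*

| Architecture | Log-sample complexity | Exponent of $x$ for $p=2$ |
|---|---|---|
| Endpoint | $\Theta(x^{\beta_{L-1}/(p-1)}\log x)$ | $2^{L-2}$ |
| NCN, C-MPNN | $\Theta(x^{\beta_L/(p-1)}\log x)$ | $2^{L-1}$ |
| SEAL | $\Theta(x^{2/(p-1)})$ | $2$ |

**Other degree assumptions** In the next statement, the stated assumption replaces the moment condition in Definition 2.

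**Corollary 5.** *Consider node prediction.*

*(a) Fix a sufficiently small $\varepsilon$ and let $q\to\infty$. The log-sample complexity is $\Theta(q^{L-1}\log q)$ if the maximum degree is at most $q$. It is $\Theta(q^{\beta_{L-1}}\log q)$ if $M_p^{1/p}\le q$. The two orders agree if and only if $p\ge L-1$.*

*(b) Fix $\kappa\ge4$. Suppose that, for every $t\ge1$, at most a fraction $\kappa t^{-p}$ of the nodes have degree at least $t$. Then the log-sample complexity is $\varepsilon^{-\beta_{L-1}/p+o(1)}$ as $\varepsilon\to0$.*

*(c) On disjoint unions of stars, whose average degree is below $2$, part 2 of Definition 2 holds for one fixed $\varepsilon>0$ and every $n$.*

At fixed accuracy, the factor $q^L$ in the bounded-degree result of Vasileiou et al. (2025) can thus be lowered to $q^{L-1}\log q$ and no further. If $q$ bounds only the root mean square degree, the right order is $q^{2^{L-2}}\log q$.

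## 5 Limitations and looking ahead

The results concern Lipschitz networks of arbitrary width. The lower bounds do not apply to a family with a fixed number of parameters. They are worst-case over the wiring of the graph, and the transductive examples have many more test targets than training targets. The constants, including $\varepsilon_0$, are not optimized and deteriorate with $L$.

Three natural questions remain: the exponents for specific random graph models, the exponent for SEAL with a larger radius, and the dependence on $\kappa$ in Theorem 3(b).

## 6 Conclusion

We determined the sample complexity of sum-aggregation MPNNs for node and link prediction under a degree moment condition, up to a constant factor in its logarithm. *Every moment beyond the first gives a size-independent guarantee. The moment, the depth, and the pooling together determine its exact exponent.*

## A Related works

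**Generalization analysis of MPNNs** The closest work is Vasileiou et al. (2025), which builds on Xu and Mannor (2012), Chuang and Jegelka (2022), and Vasileiou et al. (2024). Garg et al. (2020) bound the complexity of parametric MPNNs in terms of width and maximum degree. Morris et al. (2023) relate the VC dimension to the number of Weisfeiler–Leman classes.

Carrasco et al. (2025) bound the Rademacher complexity through the distribution of a given sample over such classes, or over the balls of a cover. Their bounds are two-sided if the hypothesis class is assumed to realize every labeling of the classes. We determine how many cells a moment condition allows, and we prove shattering with fixed Lipschitz constants.

Rauchwerger et al. (2024) and Amran et al. (2026) obtain size-independent bounds from compactness, for order-normalized sums and for sparse graph limits, respectively. Keriven and Viegas (2026) study inductive learning from one large random graph. To our knowledge, no earlier work gives matching bounds under a degree moment condition.

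**Walks and degree moments** The case $p=k$ of Theorem 1(a) is the known inequality $\sum_vw_k(v)\le\sum_v\deg(v)^k$ (Sidorenko, 1994; Fiol and Garriga, 2009). Our use of Hölder's inequality is in the spirit of Sidorenko (1994) and Janson and Kurauskas (2022). The range that matters most here is $k>p$, where the mean number of walks is no longer bounded.

Benjamini, Lyons, and Schramm (2015, Theorem 3.1) show that uniformly integrable degrees make the distributions of rooted neighborhoods tight. They also note that stars rule this out for bounded average degree. Their result is the qualitative counterpart of Lemma 6, and Corollary 5(c) uses their example.

**Borrowed ideas** Allowing a small exceptional set resembles the pseudo-robustness of Xu and Mannor (2012). Chains of hubs with doubly exponential degrees appear in the study of distances in scale-free graphs (Chung and Lu, 2002). Butterfly networks (Leighton, 1992), greedy Gilbert codes, and the random-sign argument of Lemma 7 are standard.

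## B Missing proofs from Section 3

*Proof of Theorem 1.* Put $\Sigma=\sum_v\deg(v)^p$. We prove (a) and (b) by induction on $k$. The case $k=1$ is an identity. We use $w_{k+1}(v)=\sum_{u\in N(v)}w_k(u)$ and Hölder's inequality in the form
$$\sum_v\sum_{u\in N(v)}\zeta(u)^{p-1}=\sum_u\deg(u)\zeta(u)^{p-1}\le\Sigma^{1/p}\Big(\sum_u\zeta(u)^p\Big)^{1-1/p}\tag{1}$$
for $\zeta\ge0$.

(a) Let $\zeta=w_k^{1/\beta_k}$ and $t=p/\beta_{k+1}$. By induction, (1) is at most $\Sigma$.

If $\beta_k>p-1$, then $t=(p-1)/\beta_k<1$. Subadditivity gives $w_{k+1}(v)^t\le\sum_{u\in N(v)}\zeta(u)^{p-1}$, and (1) completes the step.

If $\beta_k\le p-1$, then $t=p/(\beta_k+1)\ge1$ and $(t-1)+t\beta_k=p-1$. Put $\eta=(t-1)/(p-1)$. Jensen's inequality and the weighted AM–GM inequality give
$$w_{k+1}(v)^t\le\sum_{u\in N(v)}\deg(v)^{t-1}\zeta(u)^{t\beta_k}\le\sum_{u\in N(v)}\big(\eta\deg(v)^{p-1}+(1-\eta)\zeta(u)^{p-1}\big).$$
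Summing over $v$ gives at most $\eta\Sigma+(1-\eta)\Sigma=\Sigma$.

(b) Root every tree of the $\tau$ forests and orient its edges toward the root. All out-degrees are then at most $\tau$. Let $\zeta=w_k^{1/\alpha_k}$, so that $\sum\zeta^p=O(\Sigma)$ by induction. Let $t=p/\alpha_{k+1}$, and split $w_{k+1}=w^++w^-$ into the sums over out-neighbors and in-neighbors.

The number $w^+(v)$ is an integer and a sum of at most $\tau$ terms. Since $t\le(p-1)/\alpha_k$,
$$w^+(v)^t\le w^+(v)^{(p-1)/\alpha_k}\le\tau^{(p-1)/\alpha_k}\sum_{u\in N(v)}\zeta(u)^{p-1}.$$
By (1), these terms sum to $O(\Sigma)$.

For $w^-$, put $\chi(v)=(\sum_{u\to v}\zeta(u)^p)^{1/p}$. Then $\sum\chi^p\le\tau\sum\zeta^p=O(\Sigma)$. If $\alpha_k\le p$, Hölder's inequality gives
$$w^-(v)\le\deg(v)^{1-\alpha_k/p}\chi(v)^{\alpha_k},$$
and the two exponents add up to $1+\alpha_k/r\le\alpha_{k+1}$. If $\alpha_k>p$, then $w^-(v)\le\chi(v)^{\alpha_k}$. In both cases $w^-(v)^t\le\max\{\deg(v),\chi(v)\}^p$, because this maximum is either $0$ or at least $1$. These terms also sum to $O(\Sigma)$.

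The inequality $(w^++w^-)^t\le2^t((w^+)^t+(w^-)^t)$ completes the step.

(c) For arbitrarily large $s$, Lemma 11 gives a graph with a node set $U$ such that $\Sigma=O(|U|s^p)$ and $w_k=\Omega(s^{\beta_k})$ on $U$. For $t>p/\beta_k$, the ratio $\sum_vw_k(v)^t/\Sigma$ is therefore unbounded. The same lemma gives trees with $\alpha_k$ in place of $\beta_k$. ∎

## C Missing proofs from Section 4

Let $\Phi$ denote the expression claimed in Theorem 3 or 4. Put $\nu=p$ for node prediction and $\nu=p-1$ for link prediction. Put $k=L-1$ for node prediction and the endpoint architecture, and $k=L$ for NCN and C-MPNN. We write $\asymp$ for equality up to constant factors.

### C.1 Upper bounds

**Lemma 6.** *The targets of all graphs can be partitioned into cells $C_0,\dots,C_K$ with $\log K=O(\Phi)$ such that:*

- *every $f\in\mathcal H$ varies by at most $\varepsilon/4$ on each $C_j$ with $j\ge1$;*
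- *in every instance, at most a fraction $\varepsilon M_p/(4\kappa)$ of the targets lie in $C_0$.*

*Proof.* **The exceptional cell.** Let $s=(4(L+1)x)^{1/\nu}$. Call $v$ *heavy* if $w_i(v)>s^{\beta_i}$ for some $i\in[L+1]$. Let $C_0$ consist of the targets containing a heavy node.

By Theorem 1(a) and Markov's inequality, an instance has $H\le(L+1)|P|M_p/s^p$ heavy nodes. For link prediction, Hölder's inequality bounds the number of targets in $C_0$ by
$$\sum_{v\text{ heavy}}\delta(v)\le(|P|M_p)^{1/p}H^{1-1/p}\le(L+1)|P|M_p/s^{p-1}.$$
For both tasks, the fraction is at most $(L+1)M_p/s^\nu=\varepsilon M_p/(4\kappa)$.

**Architectures other than SEAL.** Consider a target outside $C_0$. The depth-$k$ unrolling tree of each of its nodes has at most $T=(k+1)s^{\beta_k}$ nodes. Attach to each tree node $z$ the vector
$$\xi(z)=\Big(a(z),\ \sum_{z'\in N(z)}a(z')\Big),$$
computed in the graph. For C-MPNN, include the indicator coordinate. The entries of $\xi(z)$ have absolute value at most $s^{\beta_{k+1}}$, since a node at depth $i$ below $v$ has degree at most $w_{i+1}(v)$.

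Order the children in each tree arbitrarily, and record:

- the one or two ordered trees;
- for NCN, which children of the roots are common neighbors;
- each $\xi(z)$, rounded to a grid of mesh $\eta$.

Targets with the same record form a cell.

Take two targets in one cell and identify their corresponding trees. Let $e_t(z)$ be the distance between the two layer-$t$ embeddings at the tree node $z$. Let $E_t$ be the sum of $e_t(z)$ over the nodes of depth at most $k+1-t$. Then $E_1=O(T\eta)$. For $t\ge2$, every node counted in $E_t$ satisfies
$$e_t(z)\le\lambda\Big(e_{t-1}(z)+\sum_{z'\text{ child of }z}e_{t-1}(z')\Big).$$
Hence $E_t\le2\lambda E_{t-1}$ and $E_L=O(T\eta)$.

The sum $E_L$ includes the roots, and also their children when $k=L$. So the pooled vectors differ by $O(T\eta)$. For NCN, this uses
$$\|y\odot z-y'\odot z'\|\le\|y-y'\|+\|z-z'\|$$
for vectors with entries in $[-1,1]$.

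Take $\eta$ to be a small constant multiple of $\varepsilon/T$. The outputs then differ by at most $\varepsilon/4$. There are at most $4^T$ ordered trees with at most $T$ nodes, so $\log K=O(T\log(s/\varepsilon))=O(\Phi)$.

For bounded arboricity, use Theorem 1(b), replace $\beta_i$ by $\alpha_i$, and enlarge $s$ by a constant factor.

**SEAL.** Outside $C_0$, the extracted subgraph has at most $2s+2$ nodes. Order them with $u,v$ first. Record the adjacency matrix, which determines the distance labels, and the features rounded to mesh $\eta$.

Each layer multiplies the largest difference of embeddings by at most $\lambda(2s+2)$. Pooling multiplies it by at most $2s+2$. A mesh $\eta\asymp\varepsilon/s^{L+1}$ therefore suffices, and
$$\log K=O(s^2+s\log(s/\varepsilon))=O(s^2)=O(\Phi).\qquad∎$$

*Proof of the upper bounds in Theorems 3 and 4.* Split each cell of Lemma 6 according to the label, which gives $K'=2K+2$ cells. Let $\hat\mu_j$ and $\mu_j$ be their training and test masses, where the inductive test distribution is $\mu$. Let $\mu_*$ be the test mass of $C_0$. Then $\mathbb E\mu_*\le\varepsilon/4$.

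The loss is $1$-Lipschitz, and on $[-1,1]\times\{\pm1\}$ its values lie in an interval of length $1$. Shift this interval to $[0,1]$. Comparing the average training and test losses cell by cell gives, simultaneously for all $f\in\mathcal H$,
$$|R(f)-\widehat R(f)|\le\frac\varepsilon4+\mu_*+\sum_j|\mu_j-\hat\mu_j|.$$

In the inductive setting, the number of points of a group of size $D'$ that fall in cell $j$ has variance at most $D'^2\mu_j$. The groups are independent, so $\operatorname{Var}\hat\mu_j\le D\mu_j/|\mathcal S|=\mu_j/n$.

In the transductive setting, let $\pi_j$ be the fraction of all targets in cell $j$. Both $\mu_j$ and $\hat\mu_j$ are normalized hypergeometric variables with mean $\pi_j$ and variance at most $\pi_j/n$.

In both settings, Cauchy–Schwarz gives $\mathbb E\sum_j|\mu_j-\hat\mu_j|\le2\sqrt{K'/n}$. This is at most $\varepsilon/2$ once $n\ge16K'/\varepsilon^2=e^{O(\Phi)}$. ∎

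### C.2 From separated instances to lower bounds

We use Kirszbraun's theorem (1934): a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant.

Consider unlabeled instances $I_1,\dots,I_K$ in which some targets are declared *active*. Call them *separated* if there is a network with $\lambda=1$ that has the following property. The pooled vector of each active target of $I_i$ is at distance at least $1/32$ from:

- the pooled vectors of all inactive targets;
- the pooled vectors of all active targets of the other instances.

For NCN, we require this of the common-neighbor sum alone.

Decreasing $\lambda$ shrinks $\mathcal H$, so we assume $\lambda\le1$ from now on. Put $\rho=\lambda^{L+1}/64$.

**Lemma 7.** *Let $I_1,\dots,I_K$ be separated. Suppose that they have equally many targets, that each has $M_p\le\kappa$, and that at least a fraction $\theta$ of the targets of each is active. Let $n\le K/2$ be a positive integer. In both settings, for every algorithm, there are a problem of size $n$ and an $f^*\in\mathcal H$ with*
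$$\mathbb E[R(\hat f)-R(f^*)]\ge\theta\rho^2/25.$$
*The problem uses only these graphs or their disjoint union.*

*Proof.* Replace $\varphi_t$ by the $\lambda$-Lipschitz map $z\mapsto\lambda^t\varphi_t(z/\lambda^{t-1})$. This multiplies $h$ by $\lambda^L$.

For $\sigma\in\{\pm1\}^K$, assign the value $\rho\sigma_i$ to the active targets of $I_i$ and $0$ to all inactive targets. By separation, this is a $\lambda$-Lipschitz function of the pooled vector. Extending it and clipping to $[-1,1]$ gives a hypothesis $f_\sigma\in\mathcal H$.

Draw $\sigma$ uniformly. Given $\sigma$, draw labels independently with $\Pr(y=1)=S(f_\sigma)$, where $S(t)=1/(1+e^{-t})$.

- In the inductive setting, a random instance is a uniformly chosen $I_i$ with fresh labels. The sample takes $D$ uniform targets from each of $n$ independent instances, for any $D$.
- In the transductive setting, take the disjoint union of the $I_i$ and $m=n$. Then $m'\ge n$ and $M_p\le\kappa$. Taking the union changes no pooled vector.

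Condition on $\sigma$, the training data, and a test target. The expected excess loss of a prediction $t$ over $f_\sigma$ is the Kullback–Leibler divergence between the Bernoulli laws with means $S(f_\sigma)$ and $S(t)$. By Pinsker's inequality, it is at least $2(S(f_\sigma)-S(t))^2\ge0$.

At least $K/2$ of the instances contain no training target. Their active targets have test mass at least $\theta/2$, and their signs remain uniform given the training data. On such a target, averaging over the sign gives excess loss at least
$$2\big(S(\rho)-\tfrac12\big)^2\ge2\rho^2/25.$$
The average excess risk is therefore at least $\theta\rho^2/25$. Fix $\sigma$, and in the transductive setting also the labels, so that the excess is at least this average. ∎

### C.3 Relays

We now construct graphs in which many nodes receive the same long codeword.

**Lemma 8.** *For integers $g\ge16$ and $T\ge1$, there is a code $\mathcal C\subseteq[g]^T$ with $|\mathcal C|\ge g^{T/4}$ in which any two words differ in at least $T/2$ positions.*

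*Proof.* Choose words greedily. Each choice excludes at most $2^Tg^{T/2}\le g^{3T/4}$ words. ∎

**Definition 9.** A *$(k,T,g)$-relay* is a graph with disjoint nonempty node sets $U,Z_1,\dots,Z_T,Y_1,\dots,Y_T$. Nodes of $U$ are *sinks*, and nodes of the $Z_i$ are *sources*. We require the following.

1. Sinks are pairwise non-adjacent. From each sink there is exactly one walk of length $k$ into each $Z_i$.
2. Each node of $Z_i$ has exactly $g$ neighbors in $Y_i$. Its other neighbors lie outside $\bigcup_j(Y_j\cup Z_j)$. Their number, and the number of sinks among them, are the same for all sources.

Adding isolated nodes preserves both properties.

**Lemma 10.** *Consider a $(k,T,g)$-relay with $g\ge16$, and let $\mathcal C$ be as in Lemma 8. There are a network with $k+1$ layers and $\lambda=1$, and for each $\omega\in\mathcal C$ a feature assignment and a vector $z_\omega$, with the following properties.*

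1. *The $z_\omega$ are orthogonal to a unit vector $e_0$. Their norms and pairwise distances are at least $1/16$.*
2. *Under assignment $\omega$, every sink $v$ has $h^{(k+1)}(v)=e_0/4+z_\omega$. Every other node has $h^{(k+1)}(v)\perp e_0$.*
3. *Under assignment $\omega$, every sink $v$ has $\sum_{u\in N(v)}h^{(k)}(u)=z_\omega$, and the summands have entries in $[0,1]$.*
4. *Isolated nodes have embedding $0$ in every layer $t\ge1$.*

*Proof.* We use only the first feature coordinate and set the others to zero. Let $J=\lceil\sqrt T\rceil$ and $\eta=1/(4J)$, so that $\eta\sqrt T\ge1/8$. The grid
$$\{\tfrac12+j\eta: j\in[J]\}\times\{j\eta/g: j\in[gJ]\}$$
has at least $Tg$ points. Assign distinct grid points $(a_{i,l},a'_{i,l})$ to the pairs $(i,l)\in[T]\times[g]$. The features under assignment $\omega$ are:

- $a_{i,\omega_i}\in(\frac12,\frac34]$ on $Z_i$;
- $a'_{i,\omega_i}\in(0,\frac14]$ on $Y_i$;
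- $-\frac12$ on sinks;
- $\frac14$ on all other nodes.

The first layer places a node's own feature and its neighbor sum in two separate coordinates. A source in $Z_i$ receives $(a_{i,\omega_i},\,g a'_{i,\omega_i}+c_0)$, where $c_0$ depends on neither the source nor $\omega$. The inputs belonging to different pairs $(i,l)$ are thus at least $\eta$ apart.

Let $e_0$ and the $e_{i,l}$ be the standard basis of $\mathbb R^{1+Tg}$. On the inputs that occur, let $\varphi_1$ send:

- the source input for $(i,l)$ to $\frac\eta2e_{i,l}$;
- sink inputs to $e_0/4$;
- all other inputs to $0$.

This map is $1$-Lipschitz, as the following distances show.

| Pair of inputs | Input distance at least | Output distance at most |
|---|---|---|
| two distinct source inputs | $\eta$ | $\eta/\sqrt2$ |
| source and other | $1/4$ | $1/8$ |
| sink and other | $1/2$ | $1/4$ |
| sink and source | $1$ | $3/8$ |

Extend it by Kirszbraun's theorem.

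In each later layer, let $W_t^{(1)}$ project onto $e_0$, let $W_t^{(2)}$ project onto $e_0^\perp$, and let $\varphi_t$ be the identity. By induction,
$$h^{(t)}(v)=\tfrac14\mathbf 1_{v\in U}\,e_0+\frac\eta2\sum_{i\in[T]}\#\{\text{walks of length }t-1\text{ from }v\text{ into }Z_i\}\;e_{i,\omega_i}.$$
Claims 2–4 follow with $z_\omega=\frac\eta2\sum_ie_{i,\omega_i}$. By Lemma 8, the norms and pairwise distances of these vectors are at least $\frac\eta2\sqrt T\ge1/16$. ∎

Call two nodes *twins* if they have the same neighborhood.

**Lemma 11.** *Fix $k\ge1$. For every sufficiently large power of two $s$, there are two $(k,T,g)$-relays that satisfy*
$$\sum_v\deg(v)^p=O(|U|s^p),\qquad\log g=\Omega(\log s),$$
*and have the following further properties.*

*(a) The first has $T\asymp s^{\beta_k}$ and at most $(k+2)|U|$ nodes. Its sinks can be partitioned into groups of $s$ twins.*

*(b) The second is a tree with $T\asymp s^{\alpha_k}$.*

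*Proof.* For $l\in\mathbb Z$, let $s_l$ be the largest power of two not exceeding $s^{r^l}$. In particular, $s_0=s$. Since $r^l=p(r^l-r^{l-1})$, we have
$$s_{l+1}\cdots s_j\asymp(s_j/s_l)^p\qquad\text{for }-k-1\le l\le j\le k.\tag{2}$$

Let $F(j,i)$ be the rooted tree with levels $j,j-1,\dots,i$, counted from the root, in which every node on level $l>i$ has $s_l$ children. By (2), level $l$ has $\asymp(s_j/s_l)^p$ nodes, each of degree at most $2s_l$. The sum of the $p$th powers of the degrees is therefore $O(s_j^p)$. This remains true if the root receives $s_j$ further neighbors. Level $0$ of $F(j,0)$ has $\asymp(s_j/s)^p$ nodes.

(a) Let $b=\min\{k,\lfloor p\rfloor\}$, $j=k-b$, and $\Delta=s_j$. Take the butterfly with stages $0,\dots,b+1$, each a copy of $[\Delta]^{b+1}$. A node of stage $i-1$ is adjacent to a node of stage $i$ when they agree outside coordinate $i$.

Make every node of stage $0$ the root of its own copy of $F(j,0)$. The sinks are the nodes on level $0$ of these copies. If $j=0$, they are the nodes of stage $0$ themselves. For $\iota\in[\Delta]^b$, let $Z_\iota$ and $Y_\iota$ be the nodes of stages $b$ and $b+1$, respectively, whose first $b$ coordinates equal $\iota$.

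A walk of length $k$ from a sink to stage $b$ must climb to the root and then advance one stage per step. Ending in $Z_\iota$ determines every one of these steps, so there is exactly one such walk. A node of $Z_\iota$ has $\Delta$ neighbors in $Y_\iota$ and $\Delta$ in stage $b-1$. The latter are all sinks if $k=1$, and none is a sink otherwise. We thus have a relay with $g=\Delta\ge s$ and $T=\Delta^b\asymp s^{\beta_k}$.

The sum of the $p$th powers of the degrees is $O(\Delta^{b+1}\Delta^p)$, and $|U|\asymp\Delta^{b+1}(\Delta/s)^p$. This gives the claimed bound. The graph consists of $k+2$ levels and stages, each with at most $|U|$ nodes.

If $j\ge1$, sinks with the same parent form classes of $s_1$ twins, and $s$ divides $s_1$. If $j=0$, sinks that agree outside coordinate $1$ form classes of $s$ twins.

(b) The sequence $(\alpha_i)$ is increasing. Once $r\alpha_i\ge1+\alpha_i/r$ holds, it therefore holds for all later indices. Hence there is a $b\in[k]$ such that, with $j=k-b$,
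$$\alpha_k=r^j\big(1+r^{-1}+\dots+r^{-(b-1)}\big).$$
Identify the roots of $F(j,0)$ and $F(j,j-b-1)$. The sinks form level $0$ of the first tree. Each node on level $j-b$ of the second tree is a singleton $Z_i$, and its children form $Y_i$.

Every sink is at distance exactly $k$ from every source, and the only neighbor of a source outside $Y_i$ is its parent. So this tree is a relay with $g=s_{j-b}$ and $T=s_{j-b+1}\cdots s_j\asymp s^{\alpha_k}$. Its sum of $p$th powers is $O(s_j^p)=O(|U|s^p)$. ∎

### C.4 Lower bounds

*Proof of the lower bounds in Theorems 3 and 4.* For every large power of two $s$, we construct $K$ separated instances. Each has $A$ active targets and satisfies
$$\sum_v\delta(v)^p\le C_1As^\nu,\tag{3}$$
where $C_1$ is independent of $s$. The instances remain separated under *padding*. This means adding inactive targets that consist of one or two new isolated nodes of feature $\frac14$.

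**Node prediction.** Take the relay of Lemma 11(a), or that of Lemma 11(b) for forests, and declare the sinks active. Lemma 10 gives separation. We obtain $\log K=\Omega(s^{\beta_k}\log s)$, or $\Omega(s^{\alpha_k}\log s)$ for forests.

**Endpoint, NCN, and C-MPNN.** Take the relay of Lemma 11(a). The targets are all ordered pairs of distinct sinks in the same group of $s$ twins, and all are active. Then $A=|U|(s-1)$. Each sink lies in fewer than $2s$ targets, so (3) holds.

For the endpoint architecture, separation follows from claims 1, 2, and 4 of Lemma 10.

For NCN and C-MPNN, use the first $k=L$ layers, ignore the indicator coordinate, and clip the entries of the last layer to $[-1,1]$. Twins satisfy $N(u)\cap N(v)=N(v)$. By claim 3, the neighbor sum of an active target is therefore $z_\omega$, and clipping does not affect it. The neighbor sum of a padding target is $0$.

In all three cases, $\log K=\Omega(s^{\beta_k}\log s)$.

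**SEAL.** Take disjoint sets $U$, $X=\{x_1,\dots,x_s\}$, and $Y=\{y_1,\dots,y_s\}$ with $|U|=s$. Join $U$ completely to $X\cup Y$.

By Hoeffding's inequality, at most $2^se^{-s/8}$ subsets of $Y$ lie within Hamming distance $s/4$ of a given subset. A greedy choice therefore gives at least $e^{s/8}$ subsets at pairwise distance at least $s/4$, including $\emptyset$ and $Y$. Among the other subsets, choose distinct sets $B_{i,l}$ for $(i,l)\in[s]\times[g]$, where $g=\lfloor(e^{s/8}-2)/s\rfloor$.

Take a code $\mathcal C\subseteq[g]^s$ from Lemma 8. In the instance for $\omega\in\mathcal C$, join $x_i$ to $B_{i,\omega_i}$. Give $y_j$ the feature $\frac12+\frac j{4s}$ and all other nodes the feature $\frac14$. The targets are the $A=s(s-1)$ ordered pairs in $U$, and all are active. Since $\delta\le4s$, (3) holds. The subgraph extracted for $(u,v)$ has node set $\{u,v\}\cup X\cup Y$.

The network ignores the distance labels and works as follows.

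- The first layer reads only a node's own feature. It sends $y_j$ to $e_j/(8s)$ and all other nodes to $0$. This is $1$-Lipschitz.
- The second layer reads only the neighbor sum, which is $\mathbf 1_B/(8s)$. Here $B=B_{i,\omega_i}$ at $x_i$, $B=Y$ at $u$ and $v$, and $B=\emptyset$ elsewhere. Distinct inputs are at least $1/(16\sqrt s)$ apart. Sending $B_{i,l}$ to $e_{i,l}/(32\sqrt s)$, and $\emptyset$ and $Y$ to $0$, is therefore $1$-Lipschitz.
- Later layers copy each node's own embedding.

Extend the first two maps by Kirszbraun's theorem. Active targets pool to $\sum_ie_{i,\omega_i}/(32\sqrt s)$, and padding targets pool to $0$. The instances are separated, and $\log K\ge\frac s4\log g=\Omega(s^2)$.

**Choice of parameters.** Put $\theta=25\varepsilon/\rho^2$. Let $s$ be the largest power of two with $4C_1\theta s^\nu\le\kappa$. For forests, use $1$ in place of $\kappa$ here. If $\varepsilon_0$ is small enough, then $s$ is large and $\theta\le1/(L+2)$. Moreover, $s\asymp x^{1/\nu}$, where the constants depend on $\kappa$ only in the case of forests.

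Before padding, each instance has at most $A/\theta$ targets:

- a link instance has $A$ targets;
- the relay of Lemma 11(a) has at most $(k+2)A$ nodes;
- the tree of Lemma 11(b) has at most $\sum_v\deg(v)^p\le A/(4\theta)$ nodes.

Pad each instance to exactly $\lfloor A/\theta\rfloor\ge A/(2\theta)$ targets. At least a fraction $\theta$ of them is active. Each padding target adds at most $2$ to $\sum_v\delta(v)^p$, so (3) gives
$$M_p\le2+2C_1\theta s^\nu\le2+\kappa/2\le\kappa.$$
Lemma 7 now yields excess risk at least $\varepsilon$ for all $n\le K/2$. In every case, $\log K=\Omega(\Phi)$. ∎

### C.5 Other degree assumptions

*Proof of Corollary 5.* (a) The statement for $M_p^{1/p}\le q$ is Theorem 3(a) with $\kappa=q^p$.

If the maximum degree is at most $q$, then $w_i\le q^i$. The argument of Appendix C.1 applies with $s=q$, with $i$ in place of $\beta_i$, and with $C_0=\emptyset$. It gives the upper bound $O(q^{L-1}\log(q/\varepsilon))$.

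For the lower bound, use the butterfly from the proof of Lemma 11 with $j=0$, $b=L-1$, and $\Delta=\lfloor q/2\rfloor$. It is an $(L-1,\Delta^{L-1},\Delta)$-relay of maximum degree at most $q$, and a fraction $1/(L+1)$ of its nodes are sinks. Lemmas 7 and 10 give the claim for $\varepsilon\le\rho^2/(25(L+1))$.

By the recursion, $\beta_{L-1}=L-1$ exactly when $L-1\le p$.

(b) By Markov's inequality, the hard instances of Theorem 3(a) satisfy the tail condition. Conversely, the tail condition bounds $M_{p'}$ by a constant for every $1<p'<p$. Apply Theorem 3(a) with $p'$ and let $p'\to p$. The recursion shows that $\beta_{L-1}$ is continuous in $p$.

(c) A star with $2g$ leaves is a $(1,1,g)$-relay. Its center is the source, $g$ leaves form $Y_1$, and the other $g$ leaves are sinks. Apply Lemma 10, and let any further layers copy each node's own embedding. This gives at least $g^{1/4}$ separated instances, each with at least a third of its nodes active. Since $g$ is arbitrary, Lemma 7 gives excess risk at least $\rho^2/75$ for every $n$. ∎
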